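# A Converse and Sharp Approximation Factors for Empirical Coordination with Multiple Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse for empirical coordination with multiple descriptions, where all decoders imitate one finite-alphabet target within prescribed total variation tolerances. For two descriptions, the Zhang–Berger-type region of Mylonakis, Stavrou and Skoglund contains every achievable point once each rate is multiplied by $5/4$ and increased by 3 nats. If the side tolerances are also multiplied by a positive integer $c$, the factor becomes $1+4^{-c}$. Examples with large alphabets show that these factors are best possible. For any number of symmetric descriptions and any $c>1$, priority encoding is optimal up to a factor $c$ in the tolerances, a factor $c/(c-1)$ in rate, and an additive term depending only on $c$.

## I. Introduction

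Machines that act in concert often communicate over links that drop packets. A multiple description code lets them stay coordinated, less accurately, when part of the message is lost. A designer who has such a code needs to know how much rate or accuracy a better one could gain.

In this paper, we answer this question, in the worst case over targets and up to additive constants, for the codes of Mylonakis, Stavrou and Skoglund [1].

The multiple description problem was studied in [2], and its standard inner bounds are due to El Gamal and Cover [3] and to Zhang and Berger [4]. The first is tight in the quadratic Gaussian case [5] and when there is no excess rate [6]. Brolin, Chen and Liu [7] recently showed that the second is not always tight. Their computer-assisted example uses three different distortion measures and certifies a gain of about $1.2\times10^{-6}$ nats. Under squared error, simple codes are known to be nearly optimal [8], [9]. In particular, Tian, Mohajer and Diggavi [9] proved that successive refinement followed by priority encoding [10], [11] is within a constant of the optimal symmetric rate for a Gaussian source. A sum-rate lower bound for general sources appears in [12].

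Empirical coordination [13] asks that the joint type of the actions approach a target distribution. Its version with a fidelity criterion was developed in [14], [15]. In [1], the constructions of [3], [4] were carried over to this setting, with a single target and a separate total variation tolerance for each decoder. No converse was given. One difficulty is that two accurate decoders need not agree at any position when the target is noisy, so their descriptions need not repeat each other.

In this work, we prove a converse for every finite-alphabet target and draw three conclusions from it.

- Up to 3 nats per description, the rates of [1] can be improved by at most a factor $5/4$. We find the best such factor for every multiplicative relaxation of the side tolerances.
- At fixed rates, the accuracy of [1] can be improved by an unbounded factor. For some targets, side tolerances near $0$ are achievable, while those of [1] must sum to nearly $1$.
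- For any number of descriptions with symmetric rates and tolerances, priority encoding matches any code of rate $R$ if it is given twice the tolerances and rate $2R+6$.

The converse follows the plan of [5], [9]: condition on successively degraded copies of the source and apply Han's inequality. There the copies come from added Gaussian noise. Here they come from erasing positions, which are chosen from the actions of the code under study. Because of the additive constants, our bounds are informative only at rates above a few nats, and they do not determine the exact region.

## II. Definitions

Alphabets are finite and logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The source $X^n$ is i.i.d. with PMF $p_0>0$, and the *target* is $p=p_0p_{Y|X}$ on $\mathbb X\times\mathbb Y$. The joint type of two sequences is $P_{x^n,y^n}$, and $\|\cdot\|_{TV}$ is half the $\ell_1$ norm.

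**Definition 1 (Coordination code).** A code with $L$ descriptions and rates $R_1,\dots,R_L$ has messages $M_1,\dots,M_L$, where $M_i$ is a function of $X^n$ with at most $e^{nR_i}$ values. For each nonempty $S\subseteq[L]$, decoder $S$ computes $Y_S^n$ from $M_S=(M_i)_{i\in S}$. It *meets tolerance* $\Delta$ if
$$\mathbb E\|P_{X^n,Y_S^n}-p\|_{TV}\le\Delta .$$

**Definition 2 (Coordination region [1]).** For $L=2$, $\mathcal R$ is the closure of the set of $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})$ such that, for all large $n$, some code with these rates meets these tolerances at decoders $\{1\}$, $\{2\}$ and $\{1,2\}$.

**Definition 3 (Zhang–Berger region [1]).** $\mathcal R_{ZB}$ is the closure of the set of tuples for which some test channel $p_{U,\hat Y_1,\hat Y_2,\hat Y_{12}|X}$ satisfies $\|p_{X,\hat Y_i}-p\|_{TV}\le\Delta_i$ for $i=1,2,12$, and
$$R_i\ge I(X;U,\hat Y_i),\qquad i=1,2,$$
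$$R_1+R_2\ge I(X;U)+I(X;U,\hat Y_1,\hat Y_2,\hat Y_{12})+I(\hat Y_1;\hat Y_2|U).\tag{1}$$

Theorem 2 of [1] states that $\mathcal R_{ZB}\subseteq\mathcal R$, and Theorem 1 of [1] is the case of constant $U$. The region $\mathcal R_{ZB}$ is closed under increasing any coordinate. It is convex, because a time-sharing variable can be included in $U$.

**Definition 4 (Symmetric rate).** Let $\mathbf d=(d_1,\dots,d_L)$ with $1\ge d_1\ge\dots\ge d_L\ge0$. Then $R^*(\mathbf d)$ is the infimum of all $R$ such that, for every $\epsilon>0$ and all large $n$, some code with all rates equal to $R$ meets tolerance $d_{|S|}+\epsilon$ at every decoder $S$.

**Definition 5 (Erasure function).** For a nonnegative measure $\mu$ on $\mathbb X\times\mathbb Y$, with mass $|\mu|$ and marginal $\mu(y)$, let
$$C(\mu)=\sum_{x,y}\mu(x,y)\log\frac{\mu(x,y)}{p_0(x)\mu(y)}=\sum_y\mu(y)\,D\big(\mu(\cdot|y)\,\|\,p_0\big).$$
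For $\Delta\ge0$, let
$$\phi(\Delta)=\min\{C(\mu):\ 0\le\mu\le p,\ |\mu|=(1-\Delta)^+\}.$$

Thus $\phi(\Delta)$ is the information left in the target after its most expensive part of probability $\Delta$ is erased. We have $\phi(0)=I(X;Y)$, and $\phi=0$ on $[1,\infty)$. By Lemma 4 (in the Appendix), $\phi$ is convex, continuous and nonincreasing.

**Definition 6 (Labels).** A decomposition $p=\sum_j\mu_j$ into nonnegative measures defines a *label* $J$ by $\Pr(X=x,Y=y,J=j)=\mu_j(x,y)$. For a set $\mathcal A$ of labels, $Y^{\mathcal A}$ equals $Y$ if $J\in\mathcal A$, and a fixed letter of $\mathbb Y$ otherwise.

## III. Main Results

We state four theorems here and prove them in Section IV.

**Theorem 1.** *For every target, every tuple in $\mathcal R$ and every $\delta\ge0$,*
$$R_i\ge\phi(\Delta_i)-\log2,\qquad i=1,2,\tag{2}$$
$$R_1+R_2\ge\phi(\Delta_1+\delta)+\phi(\Delta_2+\delta)+\phi(\Delta_{12})-\phi(\Delta_{12}+\delta)-2\log3.\tag{3}$$

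Let $g$ be the piecewise linear function on $[0,\infty)$ that interpolates $g(j)=2^{-j}$, $j=0,1,\dots$. Put $\lambda(c)=1+g(2c)$. Then $\lambda(c)=1+4^{-c}$ whenever $2c$ is an integer, so $\lambda(1)=5/4$ and $\lambda(2)=17/16$.

**Theorem 2.** *For every target and every $c\ge1$, if $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})\in\mathcal R$, then*
$$\big(\lambda(c)R_1+3,\ \lambda(c)R_2+3,\ c\Delta_1,\ c\Delta_2,\ \Delta_{12}\big)\in\mathcal R_{ZB}.$$

**Theorem 3.** *Let $c\ge1$, $1\le\lambda<\lambda(c)$, $\kappa\ge0$ and $\epsilon>0$. There are a target, a rate $R$ and a tolerance $\Delta\le\epsilon$ such that $(R,R,\Delta,\Delta,0)\in\mathcal R$, while*

*(a) $(\lambda R+\kappa,\ \lambda R+\kappa,\ c\Delta,\ c\Delta,\ 0)\notin\mathcal R_{ZB}$;*

*(b) $(R+\kappa,\ R+\kappa,\ \Delta_1,\ \Delta_2,\ 0)\in\mathcal R_{ZB}$ only if $\Delta_1+\Delta_2\ge1-\epsilon$.*

Part (a) shows that $\lambda(c)$ cannot be lowered, whatever additive constant is allowed. Part (b) is also extremal. By (3) with $\delta=1$ and Lemma 2 below, $(R,R,\Delta,\Delta,0)\in\mathcal R$ always implies $(R+3,R+3,\frac12,\frac12,0)\in\mathcal R_{ZB}$.

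For $L$ descriptions, put
$$\Lambda(a_1,\dots,a_L)=\sum_{k=1}^L\frac{a_k-a_{k-1}}k\quad(a_0=0),\qquad R_{PE}(\mathbf d)=\Lambda\big(\phi(d_1),\dots,\phi(d_L)\big).$$
The linear form $\Lambda$ has positive coefficients.

**Theorem 4.** *For every target, every $L$, every $\mathbf d$ as in Definition 4 and every $c>1$,*
$$\Big(1-\frac1c\Big)R_{PE}(c\,\mathbf d)-2\ \le\ R^*(\mathbf d)\ \le\ R_{PE}(\mathbf d)+2.\tag{4}$$
*The upper bound is achieved by priority encoding. No coefficient larger than $1-1/c$ is valid for all $L$ and all targets, even with a larger additive constant.*

In particular, priority encoding meets the tolerances $c\,\mathbf d$ at rate $\frac c{c-1}(R^*(\mathbf d)+2)+2$.

## IV. Proofs

### A. Proof of Theorem 1

Since $\phi$ is continuous, it suffices to treat one code that meets the tolerances. We allow any $L$, because the same tools prove Theorem 4.

Let $B\subseteq[n]$ be a random set of positions, which may depend on $X^n$ in any way. For $S\subseteq[L]$, define
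$$\Phi_S(B)=\frac1n\Big[H(M_S,B,X_{B^c})-\mathbb E\sum_{t\notin B}\log\frac1{p_0(X_t)}\Big],$$
$$\nu_{S,B}(x,y)=\frac1n\sum_{t=1}^n\Pr(t\in B,\ X_t=x,\ Y_{S,t}=y).$$
For $S=\emptyset$, we take $M_S$ and $Y_S^n$ to be constant. Note that $\Phi_S(\emptyset)=0$ and $\Phi_{\{i\}}([n])=H(M_i)/n\le R_i$.

Let $T$ be uniform on $[n]$ and independent of everything else. For disjoint random sets $B$ and $F$, put
$$\eta(B,F)=H\big(\mathbf 1\{T\in F\}\,\big|\,\mathbf 1\{T\in B\cup F\}\big).$$
In particular, $\eta(\emptyset,F)=0$.

**Lemma 1.**

*(a) If $B$ and $F$ are disjoint, then $\Phi_S(B\cup F)\ge\Phi_S(B)+C(\nu_{S,F})-\eta(B,F)$.*

*(b) Suppose that decoder $S$ meets tolerance $\Delta$, that $\mathbb E|B|\le n\delta$, and that $\delta'\ge\delta$. Then some random set $F$, disjoint from $B$, satisfies $\mathbb E|B\cup F|\le n\delta'$ and*
$$C(\nu_{S,F})\ge\phi(\Delta+\delta)-\phi(\Delta+\delta').$$

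*(c) If $|S|=k\ge2$, then $\sum_{i\in S}\Phi_{S\setminus\{i\}}(B)\ge(k-1)\Phi_S(B)$.*

*Proof.* (a) Write $B'=B\cup F$ and $\nu=\nu_{S,F}$. The pair $(B,X_{B^c})$ is a function of $(B',X_{B'^c},F,X_F)$, so
$$H(M_S,B,X_{B^c})\le H(M_S,B',X_{B'^c})+H(F|B')+H(X_F|M_S,F).$$
Since conditioning reduces entropy,
$$H(F|B')\le\sum_tH\big(\mathbf 1\{t\in F\}\,\big|\,\mathbf 1\{t\in B'\}\big)\le n\,\eta(B,F).$$
Given $(M_S,F)$, the product $\prod_{t\in F}\nu(x_t|Y_{S,t})$ is a PMF on $\mathbb X^F$. Gibbs' inequality therefore gives
$$H(X_F|M_S,F)\le n\sum_{x,y}\nu(x,y)\log\frac1{\nu(x|y)}=\mathbb E\sum_{t\in F}\log\frac1{p_0(X_t)}-nC(\nu).$$
These three inequalities give (a).

(b) The expected joint type is $\nu_{S,[n]}$. By Jensen's inequality it is within $\Delta$ of $p$, so the pointwise minimum $\nu_{S,[n]}\wedge p$ has mass at least $1-\Delta$. Hence $\mu=\nu_{S,B^c}\wedge p$ has mass at least $1-\Delta-\delta$. Lemma 4(c) gives $\nu\le\mu$ with $|\nu|\le\delta'-\delta$ and the required value of $C(\nu)$. Using fresh randomness, put each $t\notin B$ into $F$ with probability $\nu(X_t,Y_{S,t})/\nu_{S,B^c}(X_t,Y_{S,t})$. Then $\nu_{S,F}=\nu$.

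(c) With $Z=(B,X_{B^c})$, we have $\Phi_S(B)=\Phi_\emptyset(B)+H(M_S|Z)/n$. Part (a), applied to the sets $\emptyset$ and $B$, gives $\Phi_\emptyset(B)\ge0$. The claim follows from Han's inequality [16], which states that $\sum_{i\in S}H(M_{S\setminus\{i\}}|Z)\ge(k-1)H(M_S|Z)$. ∎

Now let $L=2$. Apply (b) and (a) to the central decoder, starting from the empty set. This gives a set $B$ with $\mathbb E|B|\le n\delta$ and
$$\Phi_{\{1,2\}}(B)\ge\phi(\Delta_{12})-\phi(\Delta_{12}+\delta).$$
For side decoder $i$, part (b) with $\delta'=\delta+1$ gives $F_i$, disjoint from $B$, with $C(\nu_{\{i\},F_i})\ge\phi(\Delta_i+\delta)$. Apply (a) twice, first adding $F_i$ and then all remaining positions. By the chain rule, the two $\eta$ terms sum to the entropy of the variable that records which of the three parts contains $T$. As $C\ge0$, we obtain
$$R_i\ge\Phi_{\{i\}}(B)+\phi(\Delta_i+\delta)-\log3.$$
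Summing over $i$ and using (c) proves (3). With $B=\emptyset$ and $\delta=0$ there are only two parts, and the same step proves (2). ∎

### B. Proof of Theorem 2

We first identify an explicit part of $\mathcal R_{ZB}$.

**Lemma 2.** *Let $\Delta_{12}\le\min(\Delta_1,\Delta_2)$. A tuple lies in $\mathcal R_{ZB}$ if $R_i\ge\phi(\Delta_i)+\log4$ for $i=1,2$ and*
$$R_1+R_2\ge\phi(\Delta_{12})+\phi(\Delta_1+\Delta_2-\Delta_{12})+2\log4.\tag{5}$$

*Proof.* By Lemma 4(b), there are minimizers $\mu\le\mu'\le\mu''$ for $\phi(\Delta_1+\Delta_2-\Delta_{12})$, $\phi(\Delta_1)$ and $\phi(\Delta_{12})$, respectively. Give the labels $0,1,2,3$ to the measures $\mu$, $\mu'-\mu$, $\mu''-\mu'$ and $p-\mu''$. Set
$$U=(J,Y^{\{0\}}),\quad\hat Y_1=Y^{\{0,1\}},\quad\hat Y_2=Y^{\{0,2\}},\quad\hat Y_{12}=Y^{\{0,1,2\}}.$$
Then $\Pr(\hat Y_i\ne Y)\le\Delta_i$ for $i=1,2,12$, so the tolerances are met.

Let $r_i=I(X;U,\hat Y_i)$. Given any value of $U$, one of $\hat Y_1,\hat Y_2$ is constant and $\hat Y_{12}$ equals the other. Hence the right side of (1) equals
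$$r_1+r_2=I(X;J,Y^{\{0\}})+I(X;J,\hat Y_{12}).$$
By Lemma 5, this is at most the right side of (5), and $r_1\le\phi(\Delta_1)+\log4$.

So the region contains a rate pair $(r_1,r_2)$ with $r_1\le R_1$ and $r_1+r_2\le R_1+R_2$. By symmetry it contains a pair $(r_1',r_2')$ with $r_2'\le R_2$ and $r_1'+r_2'\le R_1+R_2$. If $r_1'\le R_1$, we are done. Otherwise, some convex combination of the two pairs has first coordinate $R_1$, and its second coordinate is at most $R_2$. ∎

Take a tuple in $\mathcal R$. The central decoder can copy either side decoder, so we may assume $\Delta_{12}\le\min(\Delta_1,\Delta_2)$. Put
$$\Sigma=R_1+R_2+2\log3,\qquad w=\tfrac12(\Delta_1+\Delta_2)-\Delta_{12},\qquad f(x)=\phi(\Delta_{12}+xw).$$
Inequality (3) with $\delta=1$ gives $f(0)\le\Sigma$. With $\delta=jw$ and the convexity of $\phi$, it gives $\Sigma\ge2f(j+1)+f(0)-f(j)$. Equivalently,
$$2\big(f(0)+f(j+1)\big)\le\Sigma+f(0)+f(j).$$
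By induction, $f(0)+f(j)\le(1+2^{-j})\Sigma$ for all integers $j\ge0$. Since $f$ is convex, $f(0)+f(2c)\le\lambda(c)\Sigma$.

Finally, $c\Delta_1+c\Delta_2-\Delta_{12}\ge\Delta_{12}+2cw$. Therefore
$$\phi(\Delta_{12})+\phi(c\Delta_1+c\Delta_2-\Delta_{12})+2\log4\le\lambda(c)(R_1+R_2)+\tfrac52\log3+2\log4,$$
and the last two terms sum to less than $6$. By (2), $\phi(c\Delta_i)+\log4\le R_i+\log8<\lambda(c)R_i+3$. Lemma 2 completes the proof. ∎

### C. Proof of Theorem 3

The source is a random set of vertices of a sparse graph, and the action is a clique inside that set. A block code can use one clique for many source letters and send half of it on each link. We show that a single-letter test channel cannot split a clique without paying twice for one of the parts. The use of graphs without dense subgraphs is familiar from work on common information [17].

- *Setup:* Fix an integer $m\ge\max(2c+1,1/\epsilon)$, and put $\Delta=1/m$ and $k=2^{m-2}$. For a large integer $\tau$, let
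$$q=2^\tau,\qquad s=q^\tau,\qquad\ell=\tau^2,\qquad|V|=q^\ell s^{k^2},\qquad D=4+6\log|V|.$$
All $O(\cdot)$ and $o(\cdot)$ terms refer to $\tau\to\infty$ with $m$ fixed. In particular, $D=O(\tau^3)$. The source letter $X$ is a subset of the vertex set $V$ that contains each vertex independently with probability $1/q$. Let $G$ be the graph on $V$ given by Lemma 6. Let $\mathbb Y$ be the set of its cliques with at most $k$ vertices, including $\emptyset$.

- *Target design:* Draw independent source letters $X_1,\dots,X_\ell$. Let $Z$ be a uniformly random ordered $k$-clique in $X_1\cap\dots\cap X_\ell$, or a string of $k$ blanks if there is none. Let $p^{(j)}$ be the joint law of $X_1$ and the set of vertices among the first $j$ entries of $Z$. By symmetry, any $X_t$ and any $j$ fixed entries give the same law. Let $K$ be a uniformly chosen term of the $m$-term list
$$1,\ 1,\ 2,\ 4,\ \dots,\ 2^{m-2}.\tag{6}$$
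The target is $p=\mathbb E\,p^{(K)}$.

- *Encoder design:* Cut the source into blocks of length $\ell$. Assign to the blocks, cyclically, the $m$ pairs
$$(k_1,k_2)=(1,0),\ (0,1),\ (1,1),\ (2,2),\ \dots,\ (2^{m-3},2^{m-3}).$$
In each block, draw $Z$ as above. Send its first $k_1$ entries on link 1 and the next $k_2$ entries on link 2. Each link has rate
$$R=\frac{\mathbb EK}2\cdot\frac{\log(|V|+1)}\ell=\frac{\mathbb EK}2\log q+O(1).\tag{7}$$

- *Decoder design:* At all $\ell$ times of a block, each decoder outputs the set of vertices it received for that block.

- *Performance analysis:* By the law of large numbers, each joint type converges in probability to a mixture of the laws $p^{(j)}$. The sums $k_1+k_2$ run through (6), so the central limit is $p$. The values of $k_i$ run through (6) with its largest term replaced by $0$, so each side limit is within $1/m$ of $p$. The sum of the three expected distances to these limits tends to zero, and this remains true for some fixed choice of the encoder's randomness. Hence $(R,R,\Delta,\Delta,0)\in\mathcal R$.

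We now bound $\mathcal R_{ZB}$ for this target. Let $\pi_j=\Pr(K\ge j)$ and $\psi(x)=\sum_{j=1}^k(\pi_j-x)^+$.

**Lemma 3.** *Uniformly over $(R_1,R_2,\Delta_1,\Delta_2,0)\in\mathcal R_{ZB}$,*
$$R_1+R_2\ge\big(\psi(0)+\psi(\Delta_1+\Delta_2)-o(1)\big)\log q.$$

*Proof.* Take any test channel with tolerances $\Delta_1,\Delta_2,\Delta_{12}$, and let $\sigma$ be the right side of (1). We prove that, uniformly over test channels,
$$\frac\sigma{\log q}\ge\sum_{j=1}^k\max\{2\pi_j-\Delta_1-\Delta_2,\ \pi_j-\Delta_{12}\}-o(1).\tag{8}$$
This bound passes to the closure, and at $\Delta_{12}=0$ it is the claim.

*Step 1: Reduction to subsets of $X$.* Every random set $A\subseteq X$ satisfies
$$I(X;A)\ge\mathbb E|A|\log q,\tag{9}$$
because, given $A=a$, the source is confined to an event of $p_0$-probability $q^{-|a|}$.

Let $A_i=\hat Y_i$ if $\hat Y_i\subseteq X$, and $A_i=\emptyset$ otherwise. The tolerances and Lemma 6(a) give
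$$\Pr(|A_i|\ge j)\ge\pi_j-\Delta_i-o(1),\qquad i=1,2,12.\tag{10}$$
Each $A_i$ is a function of $\hat Y_i$ and one bit, so
$$\sigma\ge I(X;U)+I(A_1;A_2|U)+I(X;A_1\cup A_2\cup A_{12})-5\log2.\tag{11}$$
The sum in (8) is at most $2k$. We may therefore assume $I(A_1;A_2|U)\le2k\log q$.

*Step 2: Orientation.* For each value $u$, apply Lemma 6(b) with the weights
$$w(v)=\Pr(v\in A_1|U=u)+\Pr(v\in A_2|U=u).$$
Let $\mathcal E$ be the event that an edge left unoriented for $U$ joins a vertex of $A_1$ to a vertex of $A_2$. Under the law $p_Up_{A_1|U}p_{A_2|U}$, this event has probability at most $4k^2D/s$. The data processing inequality for divergence gives
$$I(A_1;A_2|U)\ge\Pr(\mathcal E)\log\frac s{4k^2D}-\log2.$$
Since $\log s=\tau\log q$, it follows that $\Pr(\mathcal E)=O(1/\tau)$.

*Step 3: A nearly common part.* Let $\Gamma_i$ consist of $A_i$ and its out-neighbors in the orientation for $U$. Put
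$$Q=\Gamma_1\cap\Gamma_2\cap(A_1\cup A_2)\subseteq X.$$
The set $\Gamma_i$ is determined by $(U,A_i)$ and has at most $k(D+1)$ elements, while $|Q|\le2k$. Hence $H(Q|U,A_i)=O(\log\tau)$. The elementary inequality
$$H(Q|U)\le I(A_1;A_2|U)+H(Q|U,A_1)+H(Q|U,A_2),$$
together with $I(X;U)+H(Q|U)\ge I(X;Q)$, (9) and (11), now yields
$$\sigma\ge\mathbb E\big[\,|Q|+|A_1\cup A_2\cup A_{12}|\,\big]\log q-O(\log\tau).\tag{12}$$

*Step 4: Counting.* Let $A_1'=(A_1\cap A_{12})\setminus A_2$ and $A_2'=(A_2\cap A_{12})\setminus A_1$. These are disjoint subsets of the clique $A_{12}$. Outside $\mathcal E$, every pair between them is an oriented edge. So either every vertex of $A_1'$ receives an edge from $A_2'$, or some vertex of $A_1'$ sends edges to all of $A_2'$. In the first case $A_1'\subseteq Q$, and in the second $A_2'\subseteq Q$.

In the first case, $Q\supseteq A_1\cap(A_2\cup A_{12})$, because $Q$ also contains $A_1\cap A_2$. Thus
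$$\begin{aligned}|Q|+|A_1\cup A_2\cup A_{12}|&\ge|A_1|+\max(|A_2|,|A_{12}|)\\&\ge\sum_{j=1}^k\max\big\{\mathbf 1\{|A_1|\ge j\}+\mathbf 1\{|A_2|\ge j\},\ \mathbf 1\{|A_{12}|\ge j\}\big\}.\end{aligned}$$
The last sum is symmetric in $A_1$ and $A_2$, so it is a lower bound in the second case too. It is at most $2k$, so the event $\mathcal E$ costs only $o(1)$ in expectation. Taking expectations and using (10) and (12) proves (8). ∎

The function $\psi$ is linear between consecutive multiples of $1/m$. For an integer $0\le i\le m-1$, the number $m\psi(i/m)$ is the sum of (6) without its $i$ largest terms, which is $2^{m-1-i}$. Hence
$$\psi(x/m)=g(x)\,\mathbb EK,\qquad0\le x\le m-1.$$
If the tuple in (a) were in $\mathcal R_{ZB}$, then (7) and Lemma 3 would give $\lambda\ge1+g(2c)-o(1)$. This is false for large $\tau$.

For a tuple as in (b), the same two bounds give $\psi(\Delta_1+\Delta_2)\le o(1)$. Since $\pi_1=1$, we have $\psi(x)\ge1-x$. Thus $\Delta_1+\Delta_2\ge1-\epsilon$ for large $\tau$. ∎

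### D. Proof of Theorem 4

**Upper bound.**

- *Setup:* By Lemma 4(b), choose minimizers $\mu_1\le\dots\le\mu_L$ for $\phi(d_1),\dots,\phi(d_L)$. Give the labels $1,\dots,L+1$ to $\mu_1,\mu_2-\mu_1,\dots,p-\mu_L$. Let $W_k=(\min(J,k+1),Y^{[k]})$, so that $W_{k-1}$ is a function of $W_k$. By Lemma 5,
$$I_k:=I(X;W_k)\le\phi(d_k)+\log(k+1).$$

- *Code design:* We use the standard successive refinement code, obtained by applying the covering lemma [18] once per layer. With $I_0=0$ and layer rates above $I_k-I_{k-1}$, its first $k$ layers determine a sequence $W_k^n$ whose joint type with $X^n$ converges in probability to $p_{X,W_k}$. As in [10], [11], layer $k$ is spread over the descriptions by an $(L,k)$ maximum distance separable code.

- *Performance analysis:* Any $k$ descriptions recover the first $k$ layers. The decoder outputs the component $Y^{[k]}$, which differs from $Y$ with probability at most $d_k$. The rate per description can be made arbitrarily close to
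$$\Lambda(I_1,\dots,I_L)\le R_{PE}(\mathbf d)+\sum_{k\ge1}\frac1k\log\frac{k+1}k\le R_{PE}(\mathbf d)+\frac{\pi^2}6.$$

**Lower bound.** By continuity of $\phi$, consider a code of rate $R$ that meets the tolerances $\mathbf d$. Put $d_0=1$ and $\delta_k=(c-1)d_{k-1}$ for $1\le k\le L+1$. Start from $S_L=[L]$ and $B_{L+1}=\emptyset$. For $k=L,\dots,1$, perform the following two steps.

1. By Lemma 1(b), choose $F_k$ disjoint from $B_{k+1}$ such that $B_k=B_{k+1}\cup F_k$ has $\mathbb E|B_k|\le n\delta_k$ and
$$C(\nu_{S_k,F_k})\ge h_k:=\phi(d_k+\delta_{k+1})-\phi(d_k+\delta_k).$$
2. If $k>1$, use Lemma 1(c) to choose $S_{k-1}\subset S_k$ of size $k-1$ with
$$\frac{\Phi_{S_{k-1}}(B_k)}{k-1}\ge\frac{\Phi_{S_k}(B_k)}k.$$

Let $F_0=[n]\setminus B_1$, and let $\eta_k=\eta(B_{k+1},F_k)$ for $0\le k\le L$. Applying Lemma 1(a) at each stage gives
$$R\ge\Phi_{S_1}([n])\ge\sum_{k=1}^L\frac{h_k}k-\eta_0-\sum_{k=1}^L\frac{\eta_k}k.$$
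By the chain rule, $\eta_0+\dots+\eta_k$ is the entropy of the variable that records which of $F_0,\dots,F_k,B_{k+1}$ contains $T$. It is therefore at most $\log(k+2)$. Since $\Lambda$ has positive coefficients,
$$\eta_0+\sum_{k=1}^L\frac{\eta_k}k\le\Lambda\big(\log3,\dots,\log(L+2)\big)\le\log3+\sum_{k\ge2}\frac1{k(k+1)}<2.$$
Finally, $d_k+\delta_{k+1}=cd_k$ and $d_k+\delta_k=\frac1c(cd_k)+(1-\frac1c)(cd_{k-1})$. Convexity gives
$$h_k\ge\Big(1-\frac1c\Big)\big(\phi(cd_k)-\phi(cd_{k-1})\big).$$
As $\phi(cd_0)=0$, this proves the lower bound in (4).

**Sharpness.** Put $\beta=1/(c-1)$, $\alpha=\beta+1$, $\gamma=c^{-\beta}/\beta$ and $d_k=k^{-1/\beta}$. Let $a(u)=\lfloor\max(u,d_L)^{-\alpha}\rfloor$ for $0\le u\le1$, and $a(u)=0$ for $u>1$. Let
$$b(u)=\Big\lceil\max_{k\le L}\frac{a(u+d_k)}k\Big\rceil\le a(0).$$
The source letter $X$ consists of $La(0)$ fair bits. With $\Theta$ uniform on $[0,1]$, the target action lists $a(\Theta)$ distinct, uniformly random coordinates and the bits of $X$ at those coordinates.

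For each source letter, draw $\Theta$ and $L$ disjoint uniformly random lists of $b(\Theta)$ coordinates. Description $i$ carries the bits on list $i$. A decoder with $k$ descriptions concatenates its lists and outputs the first $a(\Theta+d_k)$ entries. The resulting law is within $d_k$ of the target, because the laws of $\Theta$ and $\Theta+d_k$ are at distance $d_k$. By the law of large numbers, the random choices can be fixed in advance. Hence $R^*(\mathbf d)\le\mathbb E\,b(\Theta)\log2$.

The function $v\mapsto v^\beta(u+v)^{-\alpha}$ is largest at $v=\beta u$. Therefore
$$\frac{a(u+d_k)}k\le\frac{d_k^\beta}{(u+d_k)^\alpha}\le\min\Big\{\frac{\beta^\beta\alpha^{-\alpha}}u,\ \frac1{d_L}\Big\}.$$
Integrating, and using $\beta^{\beta-1}\alpha^{-\alpha}=(1-1/c)\gamma$, we get
$$R^*(\mathbf d)\le\big((1-1/c)\gamma\log L+2\big)\log2.\tag{13}$$

An action that lists $j$ bits confines $X$ to an event of probability $2^{-j}$. Since $a$ is nonincreasing, this gives $\phi(x)\ge\log2\int_x^1a(u)\,du$ for $x\le1$. It follows that $\phi(cd_k)\ge(\gamma k-c)\log2$; when $cd_k>1$, the right side is negative. Thus
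$$R_{PE}(c\,\mathbf d)\ge(\gamma\log L-c)\log2.\tag{14}$$
By (13) and (14), $\theta R_{PE}(c\,\mathbf d)-R^*(\mathbf d)\to\infty$ as $L\to\infty$ for every $\theta>1-1/c$. ∎

## V. Appendix

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Part (b) of the next lemma uses the lattice argument for submodular minimization [19].

**Lemma 4.** *Let $0\le a\le b$.*

*(a) The function $\phi$ is convex, continuous and nonincreasing on $[0,\infty)$.*

*(b) For every minimizer $\mu$ for $\phi(a)$, there is a minimizer $\mu'\le\mu$ for $\phi(b)$.*

*(c) If $0\le\mu\le p$ and $|\mu|\ge1-a$, then some $0\le\nu\le\mu$ has $|\nu|\le b-a$ and $C(\nu)\ge\phi(a)-\phi(b)$.*

*Proof.* The function $C$ is continuous, nonnegative and positively homogeneous. By the log-sum inequality it is convex, and hence subadditive. Moreover,
$$C(\mu\vee\nu)+C(\mu\wedge\nu)\le C(\mu)+C(\nu).\tag{15}$$
To see this, write
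$$C(\mu)=\sum_{x,y}\mu(x,y)\log\frac{\mu(x,y)}{p_0(x)}-\sum_y\mu(y)\log\mu(y).$$
The first sum contributes equally to both sides of (15). For each $y$, the marginals of $\mu\vee\nu$ and $\mu\wedge\nu$ have the same sum as those of $\mu$ and $\nu$, and are at least as far apart. Concavity of $-t\log t$ gives (15).

(a) On $[0,1]$, $\phi$ is convex because $C$ is, and lower semicontinuous by compactness. It is therefore continuous. Since $\phi\ge0$ and $\phi(1)=0$, it is nonincreasing, and its extension by zero is convex.

In the remaining parts, we may replace $a$ and $b$ by their minima with $1$, and assume $a<b$.

(b) Let $\nu$ be any minimizer for $\phi(b)$. Put $t=|\mu\vee\nu|-|\mu|\ge0$ and $\rho=(\phi(a)-\phi(b))/(b-a)$. By convexity, $C(\mu\vee\nu)\ge\phi(a-t)\ge\phi(a)+\rho t$. Using (15), we have
$$\begin{aligned}|\mu\wedge\nu|&=1-b-t,&C(\mu\wedge\nu)&\le\phi(b)-\rho t,\\|\mu|&=1-b+(b-a),&C(\mu)&=\phi(b)+\rho(b-a).\end{aligned}$$
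Let $\mu'$ be the convex combination of $\mu\wedge\nu$ and $\mu$ with mass $1-b$. Then $\mu'\le\mu$ and $C(\mu')\le\phi(b)$.

(c) Let $\mu^*$ be a minimizer for $\phi(b)$. The measure $(\mu-\mu^*)^+$ has mass at least $b-a$, so we can choose $\nu$ below it with mass exactly $b-a$. Then $\mu^*+\nu\le p$ has mass $1-a$. Subadditivity gives $\phi(a)\le C(\mu^*+\nu)\le\phi(b)+C(\nu)$. ∎

**Lemma 5.** *In Definition 6, let $\mu=\sum_{j\in\mathcal A}\mu_j$. Then $I(X;J,Y^{\mathcal A})\le C(\mu)+H(J)$.*

*Proof.* For $j\in\mathcal A$, the posterior probability of $x$ given $(j,y)$ is at most $\mu(x|y)\,\mu(y)/\mu_j(y)$. For $j\notin\mathcal A$, its posterior probability given $j$ is at most $p_0(x)/|\mu_j|$. Hence
$$I(X;J,Y^{\mathcal A})\le C(\mu)+\sum_{j\in\mathcal A}\sum_y\mu_j(y)\log\frac{\mu(y)}{\mu_j(y)}+\sum_{j\notin\mathcal A}|\mu_j|\log\frac1{|\mu_j|}.$$
By the log-sum inequality, each inner sum over $y$ is at most $|\mu_j|\log(1/|\mu_j|)$. ∎

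**Lemma 6.** *With the parameters of Section IV-C and $\tau$ large, there is a graph $G$ on $V$ with the following properties.*

*(a) The set $X_1\cap\dots\cap X_\ell$ contains a $k$-clique with probability $1-o(1)$.*

*(b) For every $w:V\to[0,\infty)$ of total weight at most $2k$, some of the edges can be oriented so that all out-degrees are at most $D$ and*
$$\sum_{\text{unoriented edges }\{v,v'\}}w(v)w(v')\le\frac{4k^2D}s.$$

*Proof.* Include each edge independently with probability $1/s$, and let $e(S)$ be the number of edges inside $S\subseteq V$. Then $\mathbb E\exp(e(S))\le\exp(|S|^2/s)$. By Markov's inequality and a union bound,
$$e(S)\le|S|^2/s+3|S|\log|V|\quad\text{for all }S\subseteq V,\tag{16}$$
except with probability at most $\sum_{j\ge1}|V|^{-2j}=o(1)$.

The size of $X_1\cap\dots\cap X_\ell$ is binomial with mean $s^{k^2}$. So with probability $1-o(1)$, this set contains $\lfloor s^{k^2}/(2k)\rfloor$ disjoint $k$-sets. These are cliques independently, each with probability $s^{-k(k-1)/2}$. The failure probability in (a), averaged over $G$, is therefore $o(1)$. By Markov's inequality, we can fix $G$ satisfying both (a) and (16).

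For (b), let $N$ initially consist of the $s$ heaviest vertices. As long as some vertex outside $N$ has more than $D$ neighbors in $N$, add it to $N$. After $s$ additions we would have $2s$ vertices spanning more than $sD$ edges, contrary to (16). So the process stops with $|N|<2s$.

Orient every edge between $V\setminus N$ and $N$ towards $N$. By (16), every nonempty $S\subseteq N$ spans at most $D|S|/2$ edges, and so has a vertex with at most $D$ neighbors in $S$. Remove such vertices from $N$ one at a time, orienting their remaining edges inside $N$ away from them. All out-degrees are now at most $D$. The unoriented edges are those inside $V\setminus N$, where every weight is at most $2k/s$.

Form a random set $S\subseteq V\setminus N$ by including each $v$ independently with probability $sw(v)/(2k)$. Then $\mathbb E|S|\le s$ and $\mathbb E|S|^2\le s^2+s$. By (16),
$$\Big(\frac s{2k}\Big)^2\sum_{\text{unoriented edges }\{v,v'\}}w(v)w(v')=\mathbb E\,e(S)\le s+1+3s\log|V|\le sD.$$
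This proves (b). ∎
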